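\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered,vlined]{algorithm2e}
\usepackage[shortlabels]{enumitem}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Ext}{Ext}
\newcommand{\CS}{\texttt{CS}}
\newcommand{\DS}{\texttt{DS}}
\newcommand{\PD}{\texttt{PD}}

\title{Gradient Information and Parity Classes: the Optimal Rate of Convex Optimization with Unrelaxable Integer Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the global solution of convex mixed-integer problems on a box when the objective can be evaluated only at integer values of the $m$ discrete variables and differentiated only with respect to the $n$ continuous ones. If the continuous subproblems are smooth and strongly convex with condition number $\kappa$, we show that $(2^m+o(1))\sqrt\kappa\,\ln(1/\epsilon)$ evaluations give an $\epsilon$-optimal point as $\epsilon\to0$, whatever the ranges of the integer variables. This is optimal up to an absolute constant, already for binary variables, and even among deterministic methods that may use the continuous relaxation and its full gradient. Without strong convexity, unrelaxability has an exponential price: up to factors polynomial in $m$ and logarithmic in the ranges, the coefficient of $\ln(1/\epsilon)$ lies between $3^mn$ and $4^mn$, while it is at most $2^mn$ if half-integer values may be evaluated.
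\end{abstract}

\noindent\textbf{MSC:} 90C11, 90C25, 90C60

\section{Introduction}
\label{sec:intro}
Our subject is the mixed-integer problem
\begin{equation}
\label{eq:prob}
\min\; f(x,z)\qquad\text{s.t. }\; x\in\Omega_x=\{x\in\mathbb R^n\mid l_x\le x\le u_x\},\quad z\in\Omega_z=\{z\in\mathbb Z^m\mid l_z\le z\le u_z\},
\end{equation}
with $n,m\ge1$. The box $\Omega_x$ has nonempty interior and diameter $D$, and $R\ge2$ bounds the components of $u_z-l_z$. We write $\Omega=\Omega_x\times\Omega_z$, $\|\cdot\|$ for the Euclidean norm and $\Pi$ for the projection onto $\Omega_x$. Each $f(\cdot,z)$ is continuously differentiable. The integer variables are \emph{unrelaxable}: an \emph{evaluation} returns $f(x,z)$ and $\nabla_xf(x,z)$ at a point of $\Omega$, and neither fractional values of $z$ nor derivatives with respect to $z$ are available.

This is the setting of Lapucci, Liuzzi, Lucidi and Mansueto \cite{LLLM}. It arises when $z$ fixes the structure of a design and $x$ tunes it. Their method \texttt{G-DFL}, which builds on \cite{GLLR}, alternates gradient steps in $x$ with searches along primitive directions in $z$. They prove convergence to points that are stationary for each block separately, and ask for stronger guarantees. Such points need not be optimal even for convex quadratics: for $f=10(x-z)^2+(x-1)^2$ on $[0,1]\times\{0,1\}$, the point $(1/11,0)$ is stationary with value $10/11$, while the minimum is $0$.

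Here we ask what a \emph{global} solution costs with the same information. Throughout, $f$ is the restriction to $\Omega$ of a convex function on $\conv\Omega$. That function is not accessible to the algorithm.

When subgradients with respect to all variables are available, the complexity of convex mixed-integer optimization grows with $m$ like $2^m$, the Helly number of the integer lattice \cite{Doignon,Bell,Scarf}. Up to logarithms, the bounds in \cite{BO,BJKM} are $\Omega(2^mn)$ and $O(2^mn(n+m))$. The upper bound rests on cuts in the $z$ space, as does the integer-query separation model of \cite{AH}, and our evaluations do not supply such cuts. Kerger \cite{Kerger} treats function values alone, for binary variables. For purely integer problems, Larson et al.\ \cite{LLPW} give a convergent method based on secants, and Veselov et al.\ \cite{VGZC} use $2^{O(m^2\log m)}\log R$ exact comparisons at integer points. Chirkov et al.\ \cite{CGMPVZ} prove a lower bound of order $3^m$ for comparison methods. Placing a continuous solver inside such a search multiplies its cost by the number of configurations visited, a number that grows with $R$.

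We determine whether this multiplication is necessary.
\begin{itemize}
\item Let the functions $f(\cdot,z)$ be smooth and strongly convex, with condition number $\kappa$, and let $\ell$ be the logarithm of the inverse relative accuracy. For any $\eta\in(0,1]$, problem \eqref{eq:prob} is solved globally with
\[
(2^m+\eta)\sqrt\kappa\,\ell+\eta^{-1}(2m)^{O(m)}\sqrt\kappa\,\ln R\,\ln(\kappa R)
\]
evaluations (Proposition \ref{prop:main}). For deterministic methods the coefficient of $\ell$ cannot be below $2^m(\sqrt\kappa-1)/4$, even with binary, relaxable variables and full gradients (Proposition \ref{prop:lowsc}). Thus neither large ranges nor unrelaxability changes the order of the optimal rate.
\item Without strong convexity, the coefficient of $\ell$ is at least $3^mn/(10(m+1))$ and at most $O(4^mm^2n\ln R)$ (Propositions \ref{prop:lowc} and \ref{prop:convex}). It falls to $O(2^mm^2n\ln R)$ if half-integers may be evaluated. Here unrelaxability slows the optimal rate exponentially.
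\end{itemize}
The main idea is that accurate solutions of one subproblem per residue class modulo $2$ yield, by extrapolation, accurate starting points for all competitive subproblems. We count evaluations only, not arithmetic operations. The results are sharp at high accuracy, and we do not close the gap between the bases $3$ and $4$.

Section \ref{sec:prelim} collects definitions and known results. Section \ref{sec:algo} describes the algorithm, and Section \ref{sec:conv} analyzes it. Section \ref{sec:convex} drops strong convexity, Section \ref{sec:lower} proves the lower bounds, and Section \ref{sec:concl} lists open questions. Appendix \ref{app} proves a geometric lemma used by the discrete search.

\section{Preliminaries}
\label{sec:prelim}
Let $f^\star$ be the optimal value of \eqref{eq:prob}. An \emph{$\epsilon$-solution} is a point of $\Omega$ with value at most $f^\star+\epsilon$. We set
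\[
\phi(z)=\min_{x\in\Omega_x}f(x,z),\qquad h(z)=\phi(z)-f^\star,
\]
and fix $z^\star$ with $h(z^\star)=0$. The functions $\phi$ and $h$ satisfy Jensen's inequality on $\Omega_z$. A \emph{parity class} is one of the $2^m$ cosets of $2\mathbb Z^m$.

The next assumption is in force in Sections \ref{sec:algo} and \ref{sec:conv}.

\begin{assumption}
\label{ass:sc}
For each $z\in\Omega_z$, the function $f(\cdot,z)$ is $\mu$-strongly convex on $\Omega_x$ and has an $L$-Lipschitz gradient. We put $\kappa=L/\mu$.
\end{assumption}

Under it, $f(\cdot,z)$ has a unique minimizer $x^\star(z)$, and
\begin{equation}
\label{eq:growth}
d_z(x):=\frac\mu2\|x-x^\star(z)\|^2\le f(x,z)-\phi(z)\le f(x,z)-f^\star\qquad\text{for }x\in\Omega_x.
\end{equation}

\begin{definition}
A \emph{continuous search} with constants $a>0$, $b\ge0$ is a procedure $\CS(z,x,t)$ that, given $(x,z)\in\Omega$ and $t\ge0$, makes at most $at+b$ evaluations and returns a point $x^+\in\Omega_x$, together with its value, such that $f(x^+,z)-\phi(z)\le e^{-t}d_z(x)$.
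\end{definition}

\begin{lemma}[{see \cite[Sec.\ 3.3]{Lan}}]
\label{lem:agd}
There is a continuous search with $a=\sqrt\kappa$ and $b=\sqrt\kappa\ln(2\kappa)+3$.
\end{lemma}

Indeed, one projected gradient step gives $x'$ with $f(x',z)-\phi(z)\le\kappa d_z(x)$. Then $j$ steps of the accelerated method of \cite{Lan}, whose iterates are feasible, leave a gap of at most $(1-\kappa^{-1/2})^j(f(x',z)-\phi(z)+d_z(x'))\le2\kappa e^{-j/\sqrt\kappa}d_z(x)$.

The following relation replaces derivatives with respect to $z$. It describes the cones on which secants give lower bounds, as in \cite{NY,LLPW,CGMPVZ}.

\begin{definition}
Let $z,y\in\Omega_z$ and $Q\subseteq\Omega_z$. We say that $z$ is \emph{anchored to $Q$ at $y$} if
\begin{equation}
\label{eq:anchor}
y=\lambda z+\sum_{q\in Q}\lambda_qq,\qquad\lambda>0,\quad\lambda_q\ge0,\quad\lambda+\sum_{q\in Q}\lambda_q=1.
\end{equation}
We say that $z$ is \emph{anchored to $Q$} if this holds for some $y\in Q$.
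\end{definition}

We always choose the weights so that
\[
\lambda\ge1/G,\qquad G:=m!\,R^m.
\]
To do so, take a basic solution of \eqref{eq:anchor} that maximizes $\lambda$. Its support consists of affinely independent points of $\Omega_z$. By Cramer's rule, $\lambda$ is a positive ratio of integer determinants with denominator at most $G$.

Section \ref{sec:convex} uses three classical facts.

\begin{lemma}
\label{lem:classic}
\begin{enumerate}[(i)]
\item \cite{Grunbaum} A closed halfspace containing the centroid of a convex body contains at least a fraction $1/e$ of its volume.
\item \cite{Doignon,BO} For every finite nonempty $H\subset\mathbb Z^m$ there is $w\in\mathbb Z^m\cap\conv H$ such that each closed halfspace containing $w$ contains at least $2^{-m}|H|$ points of $H$.
\item (Steinitz, see \cite{Schneider}) An interior point of $\conv H$, with $H\subset\mathbb R^k$ and $k\ge1$, is interior to the convex hull of at most $2k$ points of $H$.
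\end{enumerate}
\end{lemma}

\section{The Algorithmic Framework}
\label{sec:algo}
The method, called \emph{Parity Descent} (\PD), has two phases. The continuous phase gains accuracy by working on at most $2^m$ configurations. The discrete phase eliminates configurations, and runs only when the continuous phase fails.

A \emph{cell} is a nonempty set $A\subseteq\Omega_z$ with $A=\mathbb Z^m\cap\conv A$. Let $Q(A)$ consist of one point of least norm from each nonempty intersection of $A$ with a parity class. The next lemma adapts the midpoint argument of \cite{Doignon,Bell,Scarf}.

\begin{lemma}
\label{lem:parity}
Every point of a cell $A$ is anchored to $Q(A)$.
\end{lemma}
\begin{proof}
We use induction on $\|z\|^2$. If $z\in Q(A)$, take $y=z$ and $\lambda=1$. Otherwise let $q\in Q(A)$ have the parity of $z$. Then $z'=(z+q)/2\in A$, and $\|z'\|<\|z\|$ because $q\ne z$ and $\|q\|\le\|z\|$. Substituting $z'=(z+q)/2$ into relation \eqref{eq:anchor} for $z'$ gives such a relation for $z$.
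\end{proof}

Suppose that $z$ is anchored to $Q$ at $y\in Q$, and that a point $x_q\in\Omega_x$ is stored for each $q\in Q$. Solving \eqref{eq:anchor} for $z$ suggests the starting point
\[
\Ext(z,Q,x)=\Pi\Big(\frac1\lambda\Big(x_y-\sum_{q\in Q}\lambda_qx_q\Big)\Big),
\]
which costs no evaluations.

The discrete phase maintains disjoint cells that contain the surviving configurations. It looks at only a few points of each.

\begin{definition}
\label{def:stencil}
A \emph{stencil} of a cell $A$ is a set $X_A\subseteq A$, with a closed halfspace $H_y$ for each vertex $y$ of $\conv X_A$, such that:
\begin{enumerate}[(a)]
\item every point of $A$ is anchored to $X_A$;
\item every point of $A\cap H_y$ is anchored to $X_A$ at $y$;
\item $H_y$ contains at least a fraction $(4m)^{-m}$ of the volume of $\conv A$, measured in $\aff A$.
\end{enumerate}
A one-point cell $\{y\}$ is its own stencil, with any $H_y\ni y$.
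\end{definition}

\begin{lemma}
\label{lem:stencil}
There is an absolute constant $c$ such that every cell either has a stencil with at most $(2m)^{cm}$ points, or is the disjoint union of at most $(2m)^c$ cells of lower dimension.
\end{lemma}

The proof is in Appendix \ref{app}. To \emph{split} a cell means to apply the lemma recursively until every piece has such a stencil. Splitting the empty set gives no cells.

Algorithms \ref{alg:ds} and \ref{alg:pd} state the method. For a parameter $\Delta>0$ they use
\[
\tau=\ln(128\,G^6),\qquad\delta_k=e^{-k\Delta}\frac{\mu D^2}2,\qquad\rho_k=\frac{\delta_k}{4G^2}.
\]
Both update a family $\mathcal A$ of cells with stencils, and a stored point $x_z$ for each stencil point $z$.

\begin{algorithm}[ht]
\caption{Discrete Search (\DS)}
\label{alg:ds}
\textbf{Input:} an index $k$ and a starting point $\hat x(z)$ for each $z\in\bigcup\mathcal A$\\
For each stencil point $z$, let $x_z=\CS(z,\hat x(z),\Delta+\tau)$ and $v(z)=f(x_z,z)$\label{line:eval}\\
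Let $U$ always denote the least value $v(z)$ computed in this call\\
\While{some $A\in\mathcal A$ has $\max_{X_A}v>U+\rho_k/(4G)$}{
 Let $y$ be a vertex of $\conv X_A$ with the largest value of $v$\\
 \emph{Cut}: replace $A$ by the cells obtained by splitting $A\setminus H_y$\\
 Execute step \ref{line:eval} for the points of the new stencils
}
\end{algorithm}

\begin{algorithm}[ht]
\caption{Parity Descent (\PD)}
\label{alg:pd}
\textbf{Input:} $x_0\in\Omega_x$, $\Delta>0$, an integer $K\ge1$\\
Obtain $\mathcal A$ by splitting $\Omega_z$, and run \DS\ with $k=1$ and $\hat x\equiv x_0$\label{line:init}\\
\For{$k=2,\ldots,K$}{
 Let $X=\bigcup_{A\in\mathcal A}X_A$ and $Q=Q(\mathbb Z^m\cap\conv X)$\\
 For $q\in Q$, write $q$ as a convex combination $\sum_{z\in X}\alpha_zz$ and let $x'_q=\CS(q,\sum_{z\in X}\alpha_zx_z,\Delta+\tau)$\label{line:long}\\
 For $z\in X$, let $x''_z=\CS(z,\Ext(z,Q,x'),\tau)$\label{line:short}\\
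 \If{$\max_{z\in X}f(x''_z,z)-\min_{q\in Q}f(x'_q,q)\le3\rho_k$\label{line:test}}{
  Let $x_z=x''_z$ for all $z\in X$
 }
 \Else{
  Fix $\hat x(z)=\Ext(z,X_A,x)$ for all $z\in A\in\mathcal A$, then run \DS\ with index $k$
 }
}
\Return $(x_z,z)$ for any stencil point $z$
\end{algorithm}

\begin{remark}
We will take $\Delta$ much larger than $\tau$. An iteration that passes the test then spends almost all its evaluations in step \ref{line:long}, on at most $2^m$ subproblems. Step \ref{line:short} hands the accuracy gained there to the other stencil points at a cost independent of $\Delta$.
\end{remark}

\section{Convergence Analysis}
\label{sec:conv}
We first show that anchoring transfers both lower bounds and minimizers.

\begin{lemma}
\label{lem:transfer}
Let $z$ be anchored to $Q$ at $y\in Q$.
\begin{enumerate}[(i)]
\item If $h\le M$ on $Q$ and $h(y)\ge M-\omega$, then $h(z)\ge M-G\omega$.
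\item If $f(x_q,q)\le f^\star+s$ for all $q\in Q$, then $d_z(\Ext(z,Q,x))\le4G^2\max\{s,h(z)\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
In (i) we have $\omega\ge0$ and $M-\omega\le h(y)\le\lambda h(z)+(1-\lambda)M$. The claim follows from $\lambda\ge1/G$.

For (ii), let $s'=\max\{s,h(z)\}$ and $\tilde x=\lambda x^\star(z)+\sum_q\lambda_qx_q$. Convexity gives $f(\tilde x,y)\le f^\star+s'$. By \eqref{eq:growth}, both $\tilde x$ and $x_y$ lie within $\sqrt{2s'/\mu}$ of $x^\star(y)$. Since $\Pi$ is nonexpansive,
\[
\|\Ext(z,Q,x)-x^\star(z)\|\le\frac{\|x_y-\tilde x\|}\lambda\le2G\sqrt{2s'/\mu}.\qedhere
\]
\end{proof}

The next proposition concerns the discrete phase. A poor configuration has a poor starting point, but its value is needed only up to a small fraction of $h(z)$.

\begin{proposition}
\label{prop:ds}
Suppose \DS\ is called with index $k$, with $z^\star\in\bigcup\mathcal A$, and with $d_z(\hat x(z))\le4G^2\max\{\delta_{k-1},h(z)\}$ for all $z\in\bigcup\mathcal A$. Then no cut removes $z^\star$, and on exit $v(z)\le f^\star+\rho_k$ at every stencil point.
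\end{proposition}
\begin{proof}
Write $\rho=\rho_k$. Every computed value satisfies
\[
0\le v(z)-\phi(z)\le4G^2e^{-\Delta-\tau}\max\{\delta_{k-1},h(z)\}\le\frac{\max\{\rho,h(z)\}}{8G^2}.
\]
For a cell $A$, put $M=\max_{X_A}h$ and $\omega=\max\{\rho,M\}/(8G^2)$. Then $h\le v-f^\star\le h+\omega$ on $X_A$.

Suppose $A$ is cut. Since $U\ge f^\star$, we have $M+\omega>\rho/(4G)$. It follows that $M>G\omega$: this is immediate if $M>\rho$, and otherwise $(G+1)\omega\le\rho/(4G)<M+\omega$. By convexity, $M$ is attained at a vertex of $\conv X_A$, so the chosen vertex $y$ has $h(y)\ge M-\omega$. Definition \ref{def:stencil}(b) and Lemma \ref{lem:transfer}(i) now give $h\ge M-G\omega>0$ on $A\cap H_y$. Hence $z^\star$ survives.

On exit, take for $A$ the cell containing $z^\star$. The values of $v$ on $X_A$ differ by at most $\rho/(4G)$, so $h\ge M-\rho/(4G)-\omega$ on $X_A$. Applying Lemma \ref{lem:transfer}(i) to $z^\star$ gives
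\[
M\le\frac\rho4+G\omega\le\frac\rho4+\frac{\max\{\rho,M\}}8.
\]
Thus $M\le3\rho/8$ and $U\le f^\star+M+\omega\le f^\star+\rho/2$. All stencil values are at most $U+\rho/4$, which completes the proof.
\end{proof}

We turn to a complete iteration, regarding step \ref{line:init} of \PD\ as iteration $1$.

\begin{proposition}
\label{prop:iter}
After iteration $k$ of \PD, we have $z^\star\in\bigcup\mathcal A$, and $f(x_z,z)\le f^\star+\delta_k$ at every stencil point. Moreover, every call of \DS\ except the first makes at least one cut.
\end{proposition}
\begin{proof}
For $k=1$, Proposition \ref{prop:ds} applies because $d_z(x_0)\le\delta_0$. Let $k\ge2$, assume the claim for $k-1$, and write $\rho=\rho_k$. By convexity and \eqref{eq:growth}, each starting point in step \ref{line:long} has $d_q\le\delta_{k-1}$. Therefore
\begin{equation}
\label{eq:Qacc}
f(x'_q,q)\le\phi(q)+\rho\qquad\text{for all }q\in Q.
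\end{equation}

Suppose the test in step \ref{line:test} is passed, and let $M=\max_{z\in X}f(x''_z,z)-f^\star$. Then $h\le M$ on $X$, and hence on $Q\subseteq\conv X$. The test and \eqref{eq:Qacc} give $h\ge M-4\rho$ on $Q$. By Lemmas \ref{lem:parity} and \ref{lem:transfer}(i), $h\ge M-4G\rho$ on $X$. As $z^\star$ is anchored to the stencil of its cell, a second application gives $0\ge M-4G^2\rho$, that is, $M\le\delta_k$.

Suppose the test fails. By Lemma \ref{lem:transfer}(ii), the points $\hat x(z)$ satisfy the hypothesis of Proposition \ref{prop:ds}, which proves the first claim. If \DS\ made no cut, the stencils would be unchanged, and that proposition would give $h\le\rho$ on $X$, hence on $Q$. Then \eqref{eq:Qacc} and Lemma \ref{lem:transfer}(ii), with $s=2\rho$, would give
\[
f(x''_z,z)\le f^\star+\rho+8G^2e^{-\tau}\rho\le f^\star+2\rho\qquad\text{for all }z\in X.
\]
The test would thus have been passed, a contradiction.
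\end{proof}

The work of the discrete phase is bounded independently of the accuracy. In particular, \DS\ terminates.

\begin{proposition}
\label{prop:count}
There is $N=(2m)^{O(m)}$, with $N\ge2^m$, such that the stencils together never have more than $N$ points, and a run of \PD\ makes at most $N\ln R$ cuts.
\end{proposition}
\begin{proof}
Follow a cell through its successive cuts for as long as it keeps its dimension, and regard this sequence as one node of a tree. The children of the node are the cells of lower dimension that replace it. The tree has depth at most $m$ and branching at most $(2m)^c$, so it has $(2m)^{O(m)}$ nodes. This proves the first bound.

For a node of dimension $j\ge1$, choose $j$ coordinates such that the projection onto them is injective on its affine hull. The projected convex hull is a full-dimensional integer polytope, so its volume stays between $1/j!$ and $R^j$. Each cut multiplies this volume by at most $1-(4m)^{-m}$. The node is therefore cut at most $1+(4m)^m\ln G$ times. A node of dimension $0$ is cut at most once.
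\end{proof}

We can now state the main result.

\begin{proposition}
\label{prop:main}
Let Assumption \ref{ass:sc} hold, let $\ell=\ln(\mu D^2/(2\epsilon))>0$, and let $\eta\in(0,1]$. Given a continuous search with constants $a,b$, put $\beta=a\tau+b$, $\Delta=2N\beta/(a\eta)$ and $K=\lceil\ell/\Delta\rceil$. Then
\begin{enumerate}[(i)]
\item \PD\ returns an $\epsilon$-solution of problem \eqref{eq:prob};
\item it makes at most $(2^m+\eta)\,a\ell+12\,\eta^{-1}N^3\beta\ln R$ evaluations.
\end{enumerate}
With the search of Lemma \ref{lem:agd}, the number of evaluations is at most
\[
(2^m+\eta)\sqrt\kappa\,\ell+\eta^{-1}(2m)^{O(m)}\sqrt\kappa\,\ln R\,\ln(\kappa R).
\]
\end{proposition}
\begin{proof}
Point (i) follows from Proposition \ref{prop:iter}, since $\delta_K\le\epsilon$. The loop is executed $K-1\le\ell/\Delta$ times, so steps \ref{line:long} and \ref{line:short} cost in total at most
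\[
\frac\ell\Delta\big(2^m(a\Delta+\beta)+N\beta\big)\le(2^m+\eta)\,a\ell.
\]
A call of \DS\ with $j$ cuts runs at most $(j+1)N$ continuous searches. By Propositions \ref{prop:iter} and \ref{prop:count}, all calls together run at most $N(2N\ln R+1)\le4N^2\ln R$ of them. Each costs at most $a\Delta+\beta\le3N\beta/\eta$, which proves (ii). The last bound follows from $\tau=O(m\ln(mR))$.
\end{proof}

\section{Problems without Strong Convexity}
\label{sec:convex}
We now replace Assumption \ref{ass:sc} by the following one.

\begin{assumption}
\label{ass:c}
For all $(x,z)\in\Omega$, $f(x,z)-\phi(z)\le B$.
\end{assumption}

Minimizers can no longer be extrapolated, so we transfer sublevel sets instead. Let $0<\epsilon<B$, and put
\[
\ell=\ln\frac{2B}\epsilon,\qquad I=\lfloor7n\ell\rfloor+1,\qquad S_z(u)=\{x\in\Omega_x\mid f(x,z)\le u\},\qquad r(S)=\Big(\frac{\vol S}{\vol\Omega_x}\Big)^{1/n}.
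\]
We use the center of gravity method \cite{NY} in the following form. Suppose we know a compact convex set $\Gamma$ with $S_z(u)\subseteq\Gamma\subseteq\Omega_x$ and $r(\Gamma)\le e^{t/n}r_0$. By Lemma \ref{lem:classic}(i), at most $3t+1$ evaluations at successive centroids either find a point of $S_z(u)$ or prove that $r(S_z(u))<r_0$. In the latter case we say that the \emph{search with radius $r_0$ fails}.

A randomized variant also estimates the size of the sublevel sets.

\begin{lemma}
\label{lem:profile}
Let $w\in\Omega_z$ and $p\in(0,1)$. With $I$ evaluations one obtains attained values $u_1\ge\dots\ge u_I$ of $f(\cdot,w)$ and convex bodies $\Omega_x=\Gamma_0\supseteq\dots\supseteq\Gamma_I$ such that
\[
S_w(u_i)\subseteq\Gamma_i,\qquad r(\Gamma_i)\ge e^{-2/n}r(\Gamma_{i-1}),\qquad u_I<\phi(w)+\epsilon/2.
\]
With probability at least $1-Ip$, one also has
\begin{equation}
\label{eq:fat}
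r(S_w(u_i))\ge\frac p{n+1}\,r(\Gamma_i)\qquad\text{for }i=1,\dots,I.
\end{equation}
\end{lemma}
\begin{proof}
Let $c_i$ be the centroid of $\Gamma_{i-1}$, draw $\xi_i$ uniformly from $\Gamma_{i-1}$, and evaluate at $x_i=(nc_i+\xi_i)/(n+1)$. Put $u_i=\min_{j\le i}f(x_j,w)$ and
\[
\Gamma_i=\{x\in\Gamma_{i-1}\mid\nabla_xf(x_i,w)^\top(x-x_i)\le0\}\supseteq S_w(u_i).
\]
The map $x\mapsto(nx+\xi_i)/(n+1)$ sends $\Gamma_{i-1}$ into itself, sends $c_i$ to $x_i$, and scales volumes by at least $1/e$. By Lemma \ref{lem:classic}(i), each side of a hyperplane through $x_i$ thus contains at least a fraction $e^{-2}$ of $\Gamma_{i-1}$. This gives the second claim.

If some gradient vanishes, then $u_I=\phi(w)$. Otherwise $r(\Gamma_I)\le(1-e^{-2})^{I/n}\le e^{-I/(7n)}<\epsilon/(2B)$. Shrinking $\Omega_x$ towards a minimizer shows that $r(S_w(\phi(w)+\epsilon/2))\ge\epsilon/(2B)$, and the third claim follows.

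Finally, let $V=p(n+1)^{-n}\vol\Gamma_{i-1}$. The points $x$ with $\vol S_w(f(x,w))<V$ form a nested union of sublevel sets, of volume at most $V$. So $x_i$ is such a point with conditional probability at most $p$. If this happens for no $i$, then \eqref{eq:fat} holds, because the sets $\Gamma_i$ decrease and $p^{1/n}\ge p$.
\end{proof}

Within the parity class of $w$, the next result has the effect of a subgradient cut through $w$. Put $\pi=p/(2n+2)$ and $s=\lceil n\ln(G/\pi)\rceil$.

\begin{proposition}
\label{prop:cut}
Let $w\in\Omega_z$, let $H\subseteq\Omega_z$ lie in the parity class of $w$, and apply Lemma \ref{lem:profile} to $w$. One can then delete points from $H$ until $w\notin\conv H$, using $O(mI+ms(1+d))$ evaluations, where $d$ is the number of deleted points. If \eqref{eq:fat} holds, every deleted $z$ has $\phi(z)>u_I-\epsilon$.
\end{proposition}
\begin{proof}
Let $J=\lceil I/s\rceil$. For $1\le j\le J$, let $\bar u_j$ and $\bar\Gamma_j$ be $u_i$ and $\Gamma_i$ with $i=\min\{js,I\}$. Let also $\bar\Gamma_0=\Omega_x$, $\bar\Gamma_{J+1}=\Gamma_I$ and $\bar u_{J+1}=u_I-\epsilon/2<\phi(w)$.

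Delete $w$ if it belongs to $H$. Then run rounds $j=1,\dots,J+1$ as follows, stopping as soon as $w\notin\conv H$.
\begin{enumerate}[(1)]
\item Let $F$ be the face of $\conv H$ that has $w$ in its relative interior. By Lemma \ref{lem:classic}(iii), choose at most $2m$ points $z_i\in H\cap F$ whose convex hull is a neighborhood of $w$ in $\aff F$.
\item For each midpoint $y_i=(z_i+w)/2\in\Omega_z$, search for a point of $S_{y_i}(\bar u_j)$ with radius $\pi r(\bar\Gamma_j)$.
\item If a search fails, delete the corresponding $z_i$ and repeat the round. Otherwise store the points found and pass to the next round.
\end{enumerate}
Round $J+1$ cannot be completed, since $w\in\conv\{y_i\}$ would then give $\phi(w)\le\bar u_{J+1}$. So the procedure ends with $w\notin\conv H$.

To justify the deletions, suppose that $f(x,z_i)\le u_I-\epsilon$ for some $x$. By convexity, $S_{y_i}(\bar u_j)$ contains $\frac12x+\frac12S_w(\bar u_{\min\{j,J\}})$. By \eqref{eq:fat}, $r(S_{y_i}(\bar u_j))\ge\pi r(\bar\Gamma_j)$, and the search cannot fail.

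It remains to give each search a small initial set $\Gamma$. In round $1$ take $\Gamma=\Omega_x$. For $j\ge2$, let $(x'_k,y'_k)$ be the points stored in round $j-1$, and let $F'$ be the face used for them. Since $H$ only shrinks, $F\subseteq F'$. Since $\conv\{y'_k\}$ is a neighborhood of $w$ in $\aff F'$, the point $y_i$ is anchored to $\{y'_k\}$ at $w$:
\[
w=\lambda y_i+\sum_k\lambda_ky'_k,\qquad\lambda\ge1/G.
\]
For every $x\in S_{y_i}(\bar u_j)$, convexity gives $\lambda x+\sum_k\lambda_kx'_k\in S_w(\bar u_{j-1})\subseteq\bar\Gamma_{j-1}$. We may therefore take
\[
\Gamma=\Omega_x\cap\lambda^{-1}\Big(\bar\Gamma_{j-1}-\sum_k\lambda_kx'_k\Big).
\]
In every round, $r(\Gamma)\le Gr(\bar\Gamma_{j-1})\le Ge^{2s/n}r(\bar\Gamma_j)\le e^{3s/n}\pi r(\bar\Gamma_j)$. Each search thus costs at most $9s+1$ evaluations, and there are at most $2m(J+1+d)$ searches.
\end{proof}

\begin{proposition}
\label{prop:convex}
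Under Assumption \ref{ass:c}, a randomized algorithm returns an $\epsilon$-solution with probability at least $2/3$ after
\[
O\big(4^mm^2n\,\ell\ln R+|\Omega_z|\,m^2n\ln(2mnR\ell)\big)
\]
evaluations.
\end{proposition}
\begin{proof}
Treat each parity class in turn, starting with the set $H$ of its points in $\Omega_z$. While $H\ne\emptyset$, choose $w$ by Lemma \ref{lem:classic}(ii), applied to the class as an affine copy of $\mathbb Z^m$, and apply Proposition \ref{prop:cut}. Afterwards some closed halfspace contains $w$ and no remaining point, so $|H|$ has lost at least a fraction $2^{-m}$.

The total number of applications is thus at most $N_c=2^m(2^m\ln|\Omega_z|+1)$, and also at most $|\Omega_z|$. Take $p=1/(3N_cI)$, so that with probability at least $2/3$ inequality \eqref{eq:fat} holds every time. The application that deletes $z^\star$ has then found a value $u_I<f^\star+\epsilon$, and we return the best point found. The cost is $O(mN_cI+ms|\Omega_z|)$, which is the stated bound.
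\end{proof}

\begin{remark}
\label{rem:half}
Suppose that a convex extension of $f$, with a subgradient in $x$, can be evaluated at half-integer $z$. Then all midpoints $(z+w)/2$ are available, and the same proof applies to $H=\Omega_z$ at once, with $2R$ in place of $R$ in $G$. The factor $4^m$ becomes $2^m$.
\end{remark}

\section{Lower Bounds}
\label{sec:lower}

\subsection{Optimality of Parity Descent}
We combine the classical resisting quadratic \cite{NY,Nesterov} with the idea, from \cite{BJKM}, of placing independent problems at the vertices of a cube.

\begin{proposition}
\label{prop:lowsc}
Fix $0<\mu<L$ and $0<\theta<(\sqrt\kappa-1)/4$, and let $\Omega_z=\{0,1\}^m$. For every sufficiently large $\ell$ there are $n$ and $\Omega_x$ such that, under Assumption \ref{ass:sc} and with $\epsilon=e^{-\ell}\mu D^2/2$, every deterministic algorithm needs at least $2^m\theta\ell$ evaluations to guarantee an $\epsilon$-solution. This holds even if it may query the value and full gradient, anywhere in $\conv\Omega$, of a convex extension that satisfies Assumption \ref{ass:sc} at fractional $z$ too.
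\end{proposition}
\begin{proof}
Choose $\mu<\mu'<L'<L$ such that $\kappa'=L'/\mu'$ satisfies $\theta<(\sqrt{\kappa'}-1)/4$. Put $\nu=(\sqrt{\kappa'}-1)/(\sqrt{\kappa'}+1)$, so that $2\theta\ln(1/\nu)<1$. Let $k=\lceil\theta\ell\rceil$, $n=2k$, $u=(\nu,\nu^2,\dots,\nu^k)$ and $\Omega_x=(1-\nu^2)^{-1/2}[-1,1]^n$.

Let $W$ be the $k\times k$ tridiagonal matrix with off-diagonal entries $-1$ and diagonal $(2,\dots,2,2-\nu)$. For a matrix $V$ with orthonormal columns $v_1,\dots,v_k\in\mathbb R^n$, set
\[
g(x)=\frac{\mu'}2\|x-Vu\|^2+\frac{L'-\mu'}8(V^\top x-u)^\top W(V^\top x-u).
\]
The Hessian of $g$ has its spectrum in $[\mu',L']$, and $g$ attains its minimum $0$ at $Vu\in\Omega_x$.

Since $(1-\nu)^2/\nu=4/(\kappa'-1)$, the vector $\mu'u+\frac{L'-\mu'}4Wu$ is a multiple of the first unit vector. Hence, at a point orthogonal to $v_i,\dots,v_k$, the value and gradient of $g$ depend only on $v_1,\dots,v_i$. An adversary can therefore choose $v_i$ after seeing the $i$-th query, orthogonal to the first $i$ queries and to the previous columns. If there are at most $k$ queries, it completes $V$ in the same way. All queries are then orthogonal to $v_k$, and so at distance at least $\nu^k$ from $Vu$. In that case, subtracting from $g$ the bump
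\[
\gamma\nu^{2k}\max\{0,\,1-\nu^{-2k}\|x-Vu\|^2\}^3
\]
changes no answer. For a small $\gamma>0$, independent of $k$, it keeps the spectrum in $[\mu,(L+L')/2]$.

Run one adversary, with function $g_w$, for each $w\in\{0,1\}^m$. On $\conv\Omega$ define
\[
f(x,z)=\frac\mu2\|x\|^2+\sum_w\Psi\Big(g_w(x)-\frac\mu2\|x\|^2+M(2-8\|z-w\|_1)\Big),
\]
where $\Psi(t)$ equals $0$ for $t\le0$, $t^2/(2M)$ on $[0,M]$, and $t-M/2$ for $t\ge M$. This function is convex, because $\|z-w\|_1$ is affine on $[0,1]^m$. Fix $M$ large in advance, in terms of uniform bounds on $g_w-\frac\mu2\|\cdot\|^2$ and its gradient. Then the term of $w$ vanishes for $\|z-w\|_1\ge3/8$, so a query involves at most one $g_w$. Also $f(x,w)=g_w(x)+3M/2$. Finally, $0\le\Psi'\le1$ and $\Psi'$ is $1/M$-Lipschitz, so Assumption \ref{ass:sc} holds for every $z\in[0,1]^m$.

Suppose fewer than $2^mk$ evaluations are made, and count the output as one more. Some $g_w$ receives at most $k$ queries, and we subtract the bump from it. The output has value at least $3M/2$, whereas $f^\star\le3M/2-\gamma\nu^{2k}$. Since $D^2=O(k)$ and $2\theta\ln(1/\nu)<1$, we have $\gamma\nu^{2k}>\epsilon$ for large $\ell$.
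\end{proof}

\subsection{The Price of Unrelaxability}
Without strong convexity, subproblems in the middle of the box can be constant in $x$, and then they reveal nothing about their neighbors. We use the ternary grid, as does the comparison bound of \cite{CGMPVZ}, and a sign-guessing problem in the manner of \cite{NY,BGP}. The final smoothing is a simple Lusin-type approximation, in the spirit of \cite{AzH}.

\begin{proposition}
\label{prop:lowc}
Let $\Omega=[-1,1]^n\times\{-1,0,1\}^m$, and let $T\ge1$ be an integer with $12^T2^{m+2}\epsilon<1$. Suppose a randomized algorithm finds an $\epsilon$-solution with probability at least $2/3$ on every instance satisfying Assumption \ref{ass:c} with $B=1$. Then its evaluation budget is at least
\[
\frac{3^mnT}{4(m+1)}-1.
\]
In particular, the coefficient of $\ln(1/\epsilon)$ is at least $3^mn/(10(m+1))$.
\end{proposition}
\begin{proof}
\emph{The integer structure.} Let $|z|$ be the number of nonzero components of $z$. Choose $k$ so that $Z=\{z\mid|z|=k\}$ has at least $3^m/(m+1)$ points, and put $\epsilon_j=2^{j+1}\epsilon$. Take $z^\star\in Z$ and convex functions $F_z:\Omega_x\to[0,1]$, $z\in Z$, with $F_z\ge\epsilon_k$ for $z\ne z^\star$. Define
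\[
f(x,z)=\epsilon_{|z|}\ \text{ if }|z|<k,\qquad f(x,z)=F_z(x)\ \text{ if }|z|=k,\qquad f(x,z)=1\ \text{ if }|z|>k.
\]
We check Jensen's inequality on $\Omega$, which implies that the convex envelope of $f$ extends $f$. Let $(x,y)$ be a convex combination of points $(x_i,z_i)$ with positive weights. Each $z_i$ agrees with $y$ on the support of $y$, so $z_i=y$ or $|z_i|>|y|$. If $|y|\ge k$, then $f(x_i,z_i)\ge f(x_i,y)$, and convexity in $x$ suffices. If $|y|<k$, terms with $z_i\notin\{y,z^\star\}$ have value at least $2\epsilon_{|y|}$. Their total weight is at least that of $z^\star$, because $z^\star$ has a nonzero component where $y$ vanishes. The average value is therefore at least $\epsilon_{|y|}$.

\emph{The continuous problems.} For signs $\sigma\in\{\pm1\}^{T\times n}$, put
\[
c_{t,i}=\sum_{j=1}^t3^{-j}\sigma_{j,i},\qquad p_{t,i}(x)=4^{-t}\Big(\frac{3^{-t}}2-\sigma_{t,i}(x_i-c_{t-1,i})\Big),\qquad g_\sigma=\max_{t,i}p_{t,i}.
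\]
Then $g_\sigma<1/2$ on $\Omega_x$, and $g_\sigma\le0$ at $(c_{T,1},\dots,c_{T,n})$. The upper bound
\[
\bar p_{t,i}(x)=4^{-t}\Big(\frac{3^{-t}}2+|x_i-c_{t-1,i}|\Big)\ge p_{t,i}(x)
\]
depends only on $\sigma_{1,i},\dots,\sigma_{t-1,i}$, decreases strictly in $t$, and exceeds $\epsilon_k$.

Draw independent uniform signs $\sigma(z)$ for $z\in Z$, and an independent uniform $z^\star\in Z$. Let $\omega=\epsilon/(4n+4)$, and let
\[
F_z(x)=\max\{g_{\sigma(z)}(x),\epsilon_k\}+\omega(1+\|x\|^2),
\]
with $0$ in place of $\epsilon_k$ for $z=z^\star$. For the moment an evaluation returns the gradient of the first maximal piece, in the lexicographic order of $(i,t)$, with the constant piece last.

\emph{Counting evaluations.} A query at $(x,z)$, $z\in Z$, can be answered as follows. Consider the first unrevealed sign of each coordinate, and reveal the one with the largest $\bar p_{t,i}(x)$, taking the smallest $i$ in a tie. Stop if $p_{t,i}(x)=\bar p_{t,i}(x)$, and otherwise repeat while signs remain. On stopping, the first maximal piece is among the revealed ones, and $g_{\sigma(z)}(x)>\epsilon_k$. Each revealed sign causes a stop with conditional probability at least $1/2$, so a query reveals at most two signs in expectation.

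Suppose there are at most $nT|Z|/4$ queries, counting the output. Run the algorithm with the constant $\epsilon_k$ in all the $F_z$. In expectation, at most $|Z|/2$ configurations have all their $nT$ signs revealed. This run is independent of $z^\star$, and coincides with the true run unless all signs of $z^\star$ are revealed. Hence, with probability at least $1/2$, the true run has no query $(x,z^\star)$ with $g_{\sigma(z^\star)}(x)\le\epsilon_k$. Fix signs and $z^\star$ for which this holds with probability at least $1/2$ over the randomness of the algorithm.

\emph{Smoothing.} Write $F_z=\max_jP_j$, where each $P_j$ is affine plus $\omega(1+\|x\|^2)$. The expected number of queries at configuration $z$ that fall in a given set is a finite Borel measure on $\Omega_x$. By inner regularity, there are compact sets $E_j$ on which $P_j$ is the first maximal piece, such that the expected number of queries at $z$ outside $\bigcup_jE_j$ is at most $1/(10|Z|)$. These sets are disjoint. Take smooth $\chi_j:\mathbb R^n\to[0,1]$, equal to $0$ near $E_j$ and to $1$ near the other sets. For a small $\gamma\in(0,\omega]$, each $P_j-\gamma\chi_j$ is convex on $\Omega_x$. Let
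\[
\tilde F_z(x)=\mathbb E\max_j\big(P_j(x)-\gamma\chi_j(x)+\xi_j\big),
\]
where the $\xi_j$ are independent, with a smooth symmetric density supported in $[-\gamma/4,\gamma/4]$.

This function is smooth and convex, equals $P_j$ near $E_j$, and satisfies $F_z-\omega\le\tilde F_z\le F_z+\omega$. So the $\tilde F_z$ define an admissible instance with $f^\star\le\epsilon/2$, on which the run changes with probability at most $1/10$. With probability at least $2/5$ the output has value at least $2\epsilon$, and is not an $\epsilon$-solution.

The last claim follows by taking $T$ as large as possible, since $4\ln12<10$.
\end{proof}

\begin{remark}
In the first paragraph of the proof, take the constants $F_z=\epsilon_k$ for $z\ne z^\star$ and $F_{z^\star}=0$, replace the value $1$ by $\epsilon_k$, and add $\frac\mu2\|x\|^2$ to $f$. Assumption \ref{ass:sc} then holds, and locating $z^\star$ takes $\Omega(3^m/m)$ evaluations for any $\epsilon$. So an additive term exponentially larger than $2^m$ is unavoidable in Proposition \ref{prop:main}.
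\end{remark}

\section{Conclusions}
\label{sec:concl}
Values at integer configurations and gradients in the continuous variables suffice to solve convex mixed-integer problems globally at a linear rate. With smooth, strongly convex subproblems, each further digit costs asymptotically as much as in $2^m$ continuous problems, and access to a relaxation cannot improve this order. Without strong convexity, Proposition \ref{prop:lowc} and Remark \ref{rem:half} show that a relaxation saves an exponential factor.

The correct base in the latter case, between $3$ and $4$, remains open. So does the best size of the lower-order terms, which in Proposition \ref{prop:convex} is proportional to $|\Omega_z|$. The extrapolation step costs no evaluations, and it would be natural to test it as a warm start within \texttt{G-DFL}.

\appendix
\section{Every cell has a stencil or is flat}
\label{app}
We prove Lemma \ref{lem:stencil}. The dichotomy is that of Lenstra \cite{Lenstra}, and cutting along a cone at the worst sampled point goes back to \cite{NY}.

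Let $A$ have dimension $k\ge1$. By John's theorem \cite{Schneider}, we can give $\aff A$ an origin and a Euclidean norm $|\cdot|$, with unit ball $\mathbb B$, such that $\mathbb B\subseteq\conv A\subseteq k\mathbb B$. Let $\Lambda=\mathbb Z^m\cap\aff A$ and $\gamma=1/(2000k^2)$.

Suppose first that some point of $\aff A$ is farther than $\gamma$ from $\Lambda$. By \cite{Ban}, the covering radius of a lattice of rank $k$, multiplied by the length of a shortest nonzero dual vector, is at most $k/2$. Hence $\Lambda$ lies on parallel hyperplanes spaced at least $2\gamma/k$ apart. At most $k^2/\gamma+1$ of them meet $k\mathbb B$, and they partition $A$ into cells of lower dimension.

Otherwise, take a $\gamma$-net of the sphere of radius $1/4$ with at most $\gamma^{-k}$ points, and add the origin. Replace each of these points by a point of $\Lambda$ within distance $\gamma$, and call the resulting set $X_A$. Comparing support functions gives
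\[
(\tfrac14-2\gamma)\mathbb B\subseteq\conv X_A\subseteq(\tfrac14+\gamma)\mathbb B.
\]
In particular $X_A\subseteq A$. The point that replaced the origin is interior to $\conv X_A$, so every point of $A$ is anchored to $X_A$ at it. This is property (a).

A vertex $y$ of $\conv X_A$ has $\frac14-2\gamma\le|y|\le\frac14+\gamma$. Let $H_y$ meet $\aff A$ in $\{z\mid\langle y,z\rangle\ge|y|/2\}$. Then $H_y\cap\mathbb B$ contains a ball of radius $1/4$, which gives (c).

Finally, let $z\in A\cap H_y$ and $t=25\gamma$. We have $\langle y,z-y\rangle\ge|y|(\frac12-|y|)\ge0.06$ and $|z-y|\le2k$. The point $p=y-t(z-y)$ therefore satisfies
\[
|p|^2\le|y|^2-0.12\,t+4k^2t^2\le(\tfrac14+\gamma)^2-1.75\,\gamma\le(\tfrac14-2\gamma)^2.
\]
Thus $p\in\conv X_A$, and $y=(tz+p)/(1+t)$ gives (b). \qed

\end{document}
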